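\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\oo}{\mathfrak{o}}
\renewcommand{\l}{\lambda}
\DeclareMathOperator{\SN}{SN}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}

\title[Least cancellation in symmetric products]{Least Cancellation in Symmetric Products over Split Simple Groups and Opposite Flags}
\author{Claude}
\date{Autonomous unpublished manuscript}

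\begin{document}

\begin{abstract}
Let $G$ be a split, simply connected, almost simple group over a non-archimedean local field with residue field $\F_q$, and let $K=G(\oo)$. Consider products of i.i.d.\ elements of $G\setminus K$ with finite first moment. If the law is bi-$K$-invariant, Shen's law of large numbers shows that the singular numbers lose at least $1/(q+1)$ per factor to cancellation. We determine how small this loss can be when invariance is replaced by symmetry under inversion. Up to constants depending only on the root system, the least loss is the reciprocal of the largest number of pairwise opposite flags over $\F_q$. It is at least $1/(8(q^{h/2}+1))$, where $h$ is the Coxeter number, and this order is attained for $\SL_{2m}$, $\Sp_{2m}$ and $G_2$. For $\SL_{2m}$ and $\Sp_{2m}$ we prove a bound on the sum of the top $m$ Lyapunov exponents, with equality for walks on $\SL_2$ of an unramified extension. Finally, the bi-invariant law is always the fastest symmetric law with its singular numbers if and only if $G$ has rank one.
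\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Asymptotic results}\label{subsec: asymptotic}

The singular numbers of a product of non-archimedean matrices are dominated by the sum of those of the factors, and the shortfall measures cancellation. For i.i.d.\ factors, knowing the shortfall per factor amounts to knowing the Lyapunov exponents, which can rarely be computed. Shen \cite{Shen} treats a case in which they can. If the law is invariant on both sides under a maximal compact subgroup, the exponents are the mean corners of one factor, and Hall-Littlewood polynomials give their values. That paper ends by asking what can be said for more general laws.

We take up this question for the law of large numbers and for laws that are symmetric under inversion. The notation follows \cite{Shen} and is fixed as follows.

\begin{enumerate}
\item (Root system) $\Phi$ is a reduced irreducible root system of rank $n$, with positive roots $\Pi^+$, simple roots $\alpha_i$, fundamental weights $\omega_i$ and fundamental coweights $\omega_i^\vee$. Put $\rho=\sum_i\omega_i$, and let $h=2|\Pi^+|/n$ be the Coxeter number. The coroot lattice is $R^\vee$, and $R_+^\vee$ is its dominant part.

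The longest element of the Weyl group $W$ is $w_0$. We write $\l^*=-w_0\l$ and $\alpha_i^*=\alpha_{i^*}$. A \emph{type} is a set $J=\{i,i^*\}$, which has one or two elements, and $\omega_J=\sum_{j\in J}\omega_j$.

\item (Group) $F$ is a non-archimedean local field of any characteristic, with integers $\oo$, uniformizer $\pi$ and residue field $\F_q$. The group $G=G(F)$ is split and simply connected with root system $\Phi$, and $K=G(\oo)$. We fix a representative of $w_0$ in $K$. The value at $\pi$ of a cocharacter $\l$ is $\pi_\l$, and $N$ is generated by the positive root subgroups. The \emph{singular numbers} $\SN(A)\in R_+^\vee$ and the \emph{corners} $\Cor(A)\in R^\vee$ are defined by $A\in K\pi_{\SN(A)}K$ and $A\in N\pi_{\Cor(A)}K$.

\item (Flags) A bar denotes reduction from $K$ onto $\bar G=G(\F_q)$. For a type $J$, let $P_J^\pm=M_JN_J^\pm$ be the standard parabolic subgroup of $\bar G$ and its opposite, where the Levi factor $M_J$ has simple roots $\alpha_j$, $j\notin J$. A \emph{flag of type $J$} is a point of $X_J=\bar G/P_J^-$. Two flags $gP_J^-$ and $g'P_J^-$ are \emph{opposite} if $g^{-1}g'\in P_J^-w_0P_J^-$. Let $\Omega_J\ge2$ be the largest number of pairwise opposite flags of type $J$, and put $\Omega=\max_J\Omega_J$.
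\end{enumerate}

\begin{example}\label{ex: flags}
For $\SL_{2m}$ and $J=\{m\}$, a flag is an $m$-dimensional subspace of $\F_q^{2m}$, and opposite means complementary. For $\Sp_{2m}$ the same holds with Lagrangian subspaces. For $\SL_3$, a flag is a point of the projective plane together with a line through it. Two such flags are opposite if neither point lies on the other line.
\end{example}

Let $A_1,A_2,\ldots\in G$ be i.i.d.\ with law $\mu$. \emph{Every law in this paper is assumed to have a finite first moment}, that is, $\E\langle\SN(A_1),\rho\rangle<\infty$. By Kingman's subadditive theorem, the \emph{Lyapunov vector}
$$\gamma(\mu)=\lim_{k\to\infty}\frac{\SN(A_1\cdots A_k)}{k}$$
exists almost surely and in $L^1$. We study the \emph{defect}
$$D(\mu)=\E\SN(A_1)-\gamma(\mu),$$
which is a nonnegative combination of simple coroots. For bi-$K$-invariant $\mu$, \cite[Theorems 1.3 and 1.7]{Shen} give (see Section \ref{subsec: invariant})
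\begin{equation}\label{eq: invariant defect}
D(\mu)=\E[\SN(A_1)-\Cor(A_1)],\qquad \langle D(\mu),\rho\rangle\ge\frac{\PP(A_1\notin K)}{q+1}.
\end{equation}

No positive lower bound holds for all laws, since the point mass at $\pi_\l$ has defect zero. We call $\mu$ \emph{symmetric} if $A_1^{-1}$ has the same law as $A_1$. When $w_0=-1$, as for $\Sp_{2m}$, every bi-invariant law is symmetric. Our first theorem says that symmetry alone forces cancellation, and that a finite geometry decides how much.

\begin{thm}\label{thm: general}
Let $J$ be a type.
\begin{enumerate}
\item (Lower bound) Every symmetric law $\mu$ on $G$ satisfies
$$\langle D(\mu),\omega_J\rangle\ge\frac{1}{8\Omega_J}\,\PP\big(\langle\SN(A_1),\alpha_j\rangle>0\text{ for some }j\in J\big).$$
\item (Construction) Let $\l=\l^*\in R_+^\vee$ satisfy $\{j:\langle\l,\alpha_j\rangle>0\}=J$. Then some finitely supported symmetric law $\mu$ on $K\pi_\l K$ has $D(\mu)=\l/\lfloor\Omega_J/2\rfloor$.
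\end{enumerate}
\end{thm}

\begin{cor}\label{cor: Coxeter}
Let $D_{\min}$ be the infimum of $\langle D(\mu),\rho\rangle$ over symmetric laws with $\mu(K)=0$, and let $C_\Phi=6\max_i\langle\omega_i^\vee,\rho\rangle$. Then
$$\frac{1}{8(q^{h/2}+1)}\le\frac1{8\Omega}\le D_{\min}\le\frac{C_\Phi}{\Omega}.$$
For $\SL_{2m}$, $\Sp_{2m}$ and $G_2$, and for $\SL_3$ when $q$ is a square, $D_{\min}$ equals $q^{-h/2}$ up to factors bounded in terms of $\Phi$.
\end{cor}

So the order $q^{-1}$ in \eqref{eq: invariant defect} becomes $q^{-h/2}$ for these groups. For $\SL_{2m}$ and $\Sp_{2m}$ we can also give an inequality with the exact constant. Let $F_m$ be the unramified extension of $F$ of degree $m$, with integers $\oo_m$. The alternating form $\operatorname{Tr}_{F_m/F}\circ\det$ on $\oo_m^2$ is unimodular. A symplectic $\oo$-basis therefore gives embeddings $\SL_2(F_m)\subset\Sp_{2m}(F)\subset\SL_{2m}(F)$ that send $\SL_2(\oo_m)$ into $K$.

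\begin{thm}\label{thm: exact}
Let $G=\SL_{2m}(F)$ or $\Sp_{2m}(F)$, so that $\langle\l,\omega_m\rangle=\l_1+\cdots+\l_m$, and put $Q=q^m$. Every symmetric law $\mu$ on $G$ satisfies
\begin{equation}\label{eq: exact}
\langle D(\mu),\omega_m\rangle\ge\frac{mQ}{Q^2-1}\,\E\Big[1-Q^{-\langle\SN(A_1),\alpha_m\rangle}\Big].
\end{equation}
Equality holds for every bi-$\SL_2(\oo_m)$-invariant law on $\SL_2(F_m)$. In particular, \eqref{eq: exact} gives the exact minimum for every prescribed distribution of $\SN(A_1)$ on $\Z_{\ge0}\cdot2\omega_m^\vee$.
\end{thm}

\begin{example}
Take $G=\Sp_{2m}(F)$ and $\SN(A_1)=(1,\ldots,1)$. The corner law of \cite[Theorem 1.7]{Shen} shows that the bi-invariant law has $\gamma_1+\cdots+\gamma_m=m-q^{-1}+O_m(q^{-2})$. The maximum of this sum over symmetric laws is exactly $m-mq^{-m}$.
\end{example}

One may ask when the formula $\gamma=\E\Cor$ survives at least as an upper bound. Let $e_K$ be the Haar probability measure of $K$. Then $\mu^\natural=e_K*\mu*e_K$ is the bi-invariant law with the same distribution of singular numbers as $\mu$.

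\begin{thm}\label{thm: dichotomy}
\begin{enumerate}
\item If $n=1$, then $\langle\gamma(\mu),\rho\rangle\le\langle\gamma(\mu^\natural),\rho\rangle$ for every symmetric law $\mu$.
\item If $n\ge2$, then for every $\Phi$ and $F$ there is a symmetric law $\mu$, with a locally constant and compactly supported density, such that $\langle\gamma(\mu),\rho\rangle>\langle\gamma(\mu^\natural),\rho\rangle$.
\end{enumerate}
\end{thm}

We now compare these statements with earlier work. In the bi-invariant case, the Lyapunov vector was also computed by Parkinson \cite{Par} in the language of buildings, and by Van Peski \cite{VP} for Hall-Littlewood ensembles on $\GL_n$. The general limit theorems presented by Benoist and Quint \cite{BQ} express it through a stationary measure, which is usually unknown.

Upper bounds on the speed of reversible walks in terms of growth are due to Vir\'ag \cite{Vir} and to Gou\"ezel, Math\'eus and Maucourant \cite{GMM}. The latter work is the closest one we know. Consider a symmetric law on a torsion-free discrete subgroup of $G$ with $\langle\SN(A_1),\rho\rangle$ equal to a constant $\ell$. The volume growth is at most $2\log q$, so \cite[Theorem 1.1]{GMM} gives $\langle D(\mu),\rho\rangle\ge2\ell/(q^{2\ell}+1)$. This decays exponentially with the step length. For steps $2l\omega_m^\vee$ in $\SL_{2m}$ it is about $2lm^2q^{-2lm^2}$, whereas \eqref{eq: exact} gives at least $mq^{-m}$ for all $l\ge1$.

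In rank one the building is a tree, and its metric is conditionally of negative type. The case $m=1$ of Theorem \ref{thm: exact}, and with it Theorem \ref{thm: dichotomy}(1), is then an instance of the standard bound on speed by a Hilbert space cocycle (compare Naor and Peres \cite{NP}). We claim no novelty for it. In higher rank, property (T) rules out unbounded cocycles. This is the source of Theorem \ref{thm: dichotomy}(2), and it is why our lower bounds need another argument.

\subsection{Non-asymptotic results and opposite flags}\label{subsec: nonasymptotic}

The theorems above rest on two questions about finitely many factors.
\begin{enumerate}
\item[(Q1)] How much must cancel in $x^{-1}y$ when $x$ and $y$ are i.i.d.?
\item[(Q2)] How many elements can be multiplied with no cancellation except between an element and its inverse?
\end{enumerate}

We answer (Q1) in a form that can be iterated. For $Q=q^m$, put
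$$c(r)=\frac{2Q}{Q^2-1}(1-Q^{-r})\quad(r\ge0),\qquad c(r)=0\quad(r<0).$$

\begin{thm}\label{thm: two factors}
(Two factors) Let $x,y\in G$ be i.i.d.\ with a symmetric law. Then
\begin{equation}\label{eq: two factors}
\E\Psi(x^{-1}y)\le2\,\E\Psi(x)
\end{equation}
in each of the following cases.
\begin{enumerate}
\item $J$ is a type and $\Psi(g)=\langle\SN(g),\omega_J\rangle-\kappa f(S(g))$. Here
$$\kappa=\frac2{3\Omega_J+2},\qquad S(g)=\{j\in J:\langle\SN(g),\alpha_j\rangle>0\},$$
and $f(\emptyset)=0$, $f(J)=1$, and $f(S)=1/4$ for any other $S\subset J$.
\item $G=\SL_{2m}(F)$ and $\Psi(g)=\frac2m\langle\SN(g),\omega_m\rangle-c(\langle\SN(g),\alpha_m\rangle)$.
\end{enumerate}
\end{thm}

Inequality \eqref{eq: two factors} says that the kernel $\Psi(x)+\Psi(y)-\Psi(x^{-1}y)$ is nonnegative on symmetric probability measures. Property (T) forbids nonnegativity on all signed measures, but it does not forbid this. An inequality of the same shape, for squared distances in nonnegative curvature, was iterated by Ohta \cite{Ohta} in the study of Markov type, and we borrow that doubling step.

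Question (Q2) is answered by an exact form of the ping-pong argument.

\begin{thm}\label{thm: free}
(Free products) Let $J$ and $\l$ be as in Theorem \ref{thm: general}(2), and let $d=\lfloor\Omega_J/2\rfloor$. There are $s_1,\ldots,s_d\in G$ such that every reduced word of length $k$ in $s_1^{\pm1},\ldots,s_d^{\pm1}$ has singular numbers $k\l$.
\end{thm}

\begin{prop}\label{prop: Omega}
We have $\Omega\le q^{h/2}+1$. Equality holds for $\SL_{2m}$, $\Sp_{2m}$ and $G_2$, and for $\SL_3$ when $q$ is a square.
\end{prop}

Proposition \ref{prop: Omega} combines known ingredients. These are Delsarte's clique bound \cite{Del}, classical spreads, and the eigenvalues of opposition graphs, for which see Brouwer \cite{Bro} and De Beule, Mattheus and Metsch \cite{DMM}. We include a proof that treats all root systems at once.

\subsection{Plan of paper}
Section \ref{sec: prelim} gives a criterion for the absence of cancellation and states the results that we quote. Section \ref{sec: nonasymptotic} proves the statements of Section \ref{subsec: nonasymptotic}. Section \ref{sec: asymptotic} proves those of Section \ref{subsec: asymptotic} and lists what is left open.

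\section{Preliminaries}\label{sec: prelim}

\subsection{Cancellation in a product}

We have $\SN(g^{-1})=\SN(g)^*$. By the triangle inequality \cite[4.4.4]{BT}, for $x,y\in G$ we may write
\begin{equation}\label{eq: loss}
\SN(x)^*+\SN(y)-\SN(x^{-1}y)=\sum_{j=1}^nt_j(x,y)\,\alpha_j^\vee,\qquad t_j(x,y)\in\Z_{\ge0}.
\end{equation}
The same holds in $\GL_{2m}(F)$, with the coroots of $\SL_{2m}$.

Let $E_j$ be the Weyl module over $\oo$ with highest weight $\omega_{j^*}$; see \cite{Ste}. It is $K$-stable, it is the direct sum of its weight modules, and its lowest weight is $-\omega_j$. The two extreme weights have multiplicity one. In the dominance order, every weight except the lowest is at least $-\omega_j+\alpha_j$, and every weight except the highest is at most $\omega_{j^*}-\alpha_{j^*}$.

The element $\pi_\l$ acts on the weight $\chi$ by $\pi^{\langle\l,\chi\rangle}$. Hence $g$ has operator norm $q^{\langle\SN(g),\omega_j\rangle}$ on $E_j\otimes F$. Let $[g]_j$ be the endomorphism of $E_j/\pi E_j$ induced by $\pi^{\langle\SN(g),\omega_j\rangle}g$. Then
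\begin{equation}\label{eq: criterion}
\langle\SN(g_1\cdots g_k),\omega_j\rangle=\sum_{i=1}^k\langle\SN(g_i),\omega_j\rangle\iff[g_1]_j\cdots[g_k]_j\ne0.
\end{equation}
For dominant $\l$, the map $[\pi_\l]_j$ is the projection onto the weights that minimize $\langle\l,\cdot\rangle$, and $[\pi_\l^{-1}]_j$ is the projection onto those that maximize it.

For each of the countably many cosets $xK$, fix $u_x\in K$ with $x\in u_x\pi_{\SN(x)}K$.

\begin{lemma}\label{lem: opposite}
Let $J$ be a type. Suppose that $S(x)=S(y)=J$ and that $t_j(x,y)=0$ for all $j\in J$. Then the flags $\bar u_xP_J^-$ and $\bar u_yP_J^-$ are opposite.
\end{lemma}

\begin{proof}
Let $B^-\subset\bar G$ be the negative Borel subgroup, and write $g=\bar u_x^{-1}\bar u_y\in B^-wB^-$ with $w\in W$. Let $j\in J$. Since $j\in S(y)$, the map $[\pi_{\SN(y)}]_j$ projects onto the lowest weight line. Since $j^*\in S(x)$, the map $[\pi_{\SN(x)}^{-1}]_j$ projects onto the highest weight line. By \eqref{eq: criterion}, the matrix coefficient of $g$ from the lowest weight to the highest weight is nonzero.

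Multiplication by $B^-$ on either side scales this coefficient by a nonzero constant. So the coefficient of $w$ is nonzero, which means that $w\omega_j=w_0\omega_j$. This holds for all $j\in J$, so $w_0^{-1}w$ lies in the Weyl group of $M_J$. Hence $g\in P_J^-w_0P_J^-$.
\end{proof}

\subsection{Bi-invariant laws}\label{subsec: invariant}

We use the following results of \cite{Shen}. They are Theorem 1.3(1), equation (1.1), Theorem 1.7 together with the principal specialization formula, and Lemma 4.3 there.

\begin{prop}\label{prop: Shen}
Let $A,A'\in G$ be independent with bi-$K$-invariant laws.
\begin{enumerate}
\item The Lyapunov vector of the law of $A$ is $\E\Cor(A)$.
\item $\E\Cor(AA')=\E\Cor(A)+\E\Cor(A')$.
\item If $\SN(A)=\l$ is fixed, then $\l-\Cor(A)$ is a sum of simple coroots. It vanishes with probability $W_\l(q^{-1})/W(q^{-1})$, where $W(t)$ and $W_\l(t)$ are the Poincar\'e polynomials of $W$ and of the stabilizer of $\l$.
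\item If $\SN(A)=\l\ne0$ is fixed, then $\E\langle\Cor(A),\rho\rangle>0$.
\end{enumerate}
\end{prop}

For $\l\ne0$ and $t>0$ we have $W(t)/W_\l(t)\ge1+t$, so (1) and (3) give \eqref{eq: invariant defect}.

\subsection{Cliques and property (T)}

\begin{prop}[Motzkin and Straus \cite{MS}]\label{prop: MS}
Two i.i.d.\ vertices of a finite simple graph with clique number $k$ are adjacent with probability at most $1-1/k$.
\end{prop}

The next statement combines Kazhdan's property (T) with Delorme's theorem; see \cite[Theorems 1.6.1, 2.10.4 and 2.12.4]{BHV}.

\begin{prop}\label{prop: T}
Let $n\ge2$, and let $\psi:G\to\mathbb R$ be continuous with $\psi(1)=0$ and $\psi(g^{-1})=\psi(g)$. Suppose that $\sum_{i,j}c_ic_j\psi(g_i^{-1}g_j)\le0$ for all finite families of elements $g_i\in G$ and reals $c_i$ with $\sum_ic_i=0$. Then $\psi$ is bounded.
\end{prop}

\section{Proof of non-asymptotic results}\label{sec: nonasymptotic}

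In both cases of Theorem \ref{thm: two factors} we put
$$M(x,y)=\Psi(x)+\Psi(y)-\Psi(x^{-1}y),$$
and we must show that $\E M(x,y)\ge0$.

\begin{proof}[Proof of Theorem \ref{thm: two factors}(1)]
Write $S=S(x)$, $S'=S(y)$ and $t_J=\sum_{j\in J}t_j(x,y)$. Since $\omega_J^*=\omega_J$,
$$M(x,y)=t_J+\kappa\big[f(S(x^{-1}y))-f(S)-f(S')\big].$$
Suppose that $t_J=0$, and pair \eqref{eq: loss} with $\alpha_j$ for $j\in J$. The right side is at most $0$, because $\langle\alpha_i^\vee,\alpha_j\rangle\le0$ for $i\ne j$. So $S(x^{-1}y)\supset S^*\cup S'$ in this case. As $f$ is increasing with values in $[0,1]$, we get in all cases
\begin{equation}\label{eq: pointwise general}
M(x,y)\ge(1-\kappa)\mathbf 1_{t_J\ge1}+\kappa H,\qquad H=f(S^*\cup S')-f(S)-f(S').
\end{equation}

Let $b=\PP(S=J)$. Given $S=S'=J$, the two flags of Lemma \ref{lem: opposite} are i.i.d. By Proposition \ref{prop: MS}, they fail to be opposite with probability at least $1/\Omega_J$. Hence $\PP(t_J\ge1)\ge b^2/\Omega_J$.

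If $|J|=1$, then $\E H=-b^2$. If $|J|=2$, then by symmetry of the law the two singletons are values of $S$ with the same probability $a$. The values of $H$ are
\begin{itemize}
\item $0$ if $S$ or $S'$ is empty,
\item $1/2$ for two equal singletons,
\item $-1/4$ for two different singletons, or for a singleton and $J$,
\item $-1$ if $S=S'=J$.
\end{itemize}
Thus
$$\E H=a^2-\tfrac12a^2-ab-b^2=\tfrac12(a-b)^2-\tfrac32b^2.$$
In both cases $\E H\ge-\frac32b^2$. Since $(1-\kappa)/\Omega_J=\frac32\kappa$, taking expectations in \eqref{eq: pointwise general} finishes the proof.
\end{proof}

For the second case we bound $M$ from below by a positive definite kernel. Fix $x,y\in\SL_{2m}(F)$ and put
$$r=\langle\SN(x),\alpha_m\rangle,\qquad r'=\langle\SN(y),\alpha_m\rangle,\qquad s=\min(r,r').$$
Let $L=\oo^{2m}$. Let $Y$ and $Y'$ be the direct summands of $L$ spanned by the last $m$ columns of $u_x$ and $u_y$.

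There is a basis $v_1,\ldots,v_m,v_1',\ldots,v_m'$ of $L$ such that
\begin{equation}\label{eq: basis}
Y'=\bigoplus_i\oo\,v_i,\qquad Y=\bigoplus_i\oo\,(v_i+\pi^{\tilde e_i}v_i'),\qquad0\le\tilde e_1\le\cdots\le\tilde e_m\le\infty,
\end{equation}
where $\pi^\infty=0$. Indeed, the Smith form of $Y\to L/Y'$ gives a basis $z_i$ of $Y$, and lifts $v_i'$ of a basis of $L/Y'$, such that $v_i:=z_i-\pi^{\tilde e_i}v_i'\in Y'$. The $v_i$ with $\tilde e_i>0$ are independent modulo $\pi$. When $\tilde e_i=0$, changing the lift $v_i'$ turns $v_i$ into any element of $Y'$, so we can complete a basis of $Y'$.

Put $e_i=\min(\tilde e_i,s)$ and $M_0=c(r+r')-c(r)-c(r')$. For $1\le j\le s$ put
$$d_j=\#\{i:e_i\ge j\},\qquad\theta_j=Q^{2j-1-r-r'}\le Q^{-1}.$$

\begin{lemma}\label{lem: first bound}
$M(x,y)\ge M_0+2\sum_{j=1}^{e_m}(d_j/m-\theta_j)$.
\end{lemma}

\begin{proof}
Let $\epsilon=(1^m,0^m)$. In $\GL_{2m}(F)$, factor $x=x_1x_0$ and $y=y_1y_0$ with $x_1=u_x\pi_{r\epsilon}$ and $y_1=u_y\pi_{r'\epsilon}$. The coweight $\SN(x)-r\epsilon$ is dominant, so $\SN(x)=\SN(x_1)+\SN(x_0)$, and likewise for $y$. The triangle inequality for $x^{-1}y=x_0^{-1}(x_1^{-1}y_1)y_0$ now gives
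\begin{equation}\label{eq: monotone}
t_j(x,y)\ge t_j(x_1,y_1)\quad\text{for all }j.
\end{equation}

We have $x_1L=Y+\pi^rL$ and $y_1L=Y'+\pi^{r'}L$. By \eqref{eq: basis}, $x_1^{-1}y_1$ has the same singular numbers as the direct sum of the blocks
$$\begin{pmatrix}1&0\\\pi^{\tilde e_i}&\pi^r\end{pmatrix}^{-1}\begin{pmatrix}1&0\\0&\pi^{r'}\end{pmatrix}=\begin{pmatrix}1&0\\-\pi^{\tilde e_i-r}&\pi^{r'-r}\end{pmatrix}.$$
In this block the least valuation of an entry is $e_i-r$, and the determinant has valuation $r'-r$. Its singular numbers are therefore $r'-e_i\ge0$ and $e_i-r\le0$. It follows that
$$\SN(x_1)^*+\SN(y_1)-\SN(x_1^{-1}y_1)=(e_1,\ldots,e_m,-e_m,\ldots,-e_1).$$
Write $t_j=t_j(x,y)$, with $t_0=t_{2m}=0$. By \eqref{eq: monotone}, $t_m=\sum_ie_i+z$ for an integer $z\ge0$, and $t_{m\pm1}\ge\sum_ie_i-e_m$. Hence
$$r'':=\langle\SN(x^{-1}y),\alpha_m\rangle=r+r'-2t_m+t_{m-1}+t_{m+1}\ge r+r'-2e_m-2z.$$

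The function $c$ is nondecreasing. We have $c(l+2)-c(l)=2Q^{-l-1}$ for $l\ge0$, and this difference is at most $2/Q$ for every integer $l$. So
\begin{align*}
M(x,y)&=\frac2mt_m+c(r'')-c(r)-c(r')\\
&\ge\frac2m\sum_ie_i+c(r+r'-2e_m)-c(r)-c(r')+2z\Big(\frac1m-\frac1Q\Big).
\end{align*}
The last term is nonnegative. It remains to substitute $\sum_ie_i=\sum_{j=1}^{e_m}d_j$ and $c(r+r'-2e_m)=c(r+r')-2\sum_{j=1}^{e_m}\theta_j$.
\end{proof}

Give $L\setminus\pi L$ its Haar probability measure, and let $(\cdot,\cdot)$ be the inner product of the real $L^2$ space. For $j\ge1$, the part of $L\setminus\pi L$ in $Y+\pi^jL$ has measure
$$a_j=\frac{Q^{-j}(1-Q^{-1})}{1-Q^{-2}}=\frac1{(Q+1)Q^{j-1}}.$$
Note that $c(r)=2\sum_{j=1}^ra_j$. Put $a_0=1$, and for $j\ge0$ define
$$\phi_j^Y=a_j^{-1}\mathbf 1_{Y+\pi^jL},\qquad k_j=a_j\big(\phi_j^Y,\phi_j^{Y'}\big).$$
Thus $k_0=1$, and $k_j$ is the conditional probability that $v\in Y'+\pi^jL$ given $v\in Y+\pi^jL$.

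\begin{lemma}\label{lem: second bound}
$M(x,y)\ge M_0+2\sum_{j=1}^s(1-\theta_j)k_j$.
\end{lemma}

\begin{proof}
Let $1\le j\le s$. Given $v\in Y+\pi^jL$, the reduction of $v$ is uniform on the $Q-1$ nonzero vectors of $Y/\pi Y$. If also $v\in Y'+\pi^jL$, then in the basis \eqref{eq: basis} of $Y$ each coordinate with $e_i<j$ vanishes modulo $\pi$. Hence
$$k_j\le\frac{q^{d_j}-1}{Q-1}.$$
In particular $k_j=0$ for $e_m<j\le s$. For $j\le e_m$ we have $1\le d_j\le m$, and
$$k_j+\theta_j(1-k_j)\le\frac{1+(Q-1)k_j}{Q}\le q^{d_j-m}\le\frac{d_j}m.$$
The last step holds because $d\,2^{m-d}\ge d(1+m-d)\ge m$ for $1\le d\le m$. So $d_j/m-\theta_j\ge(1-\theta_j)k_j$, and Lemma \ref{lem: first bound} applies.
\end{proof}

\begin{lemma}\label{lem: squares}
For $j\ge1$, let $\tau_j(r)=\max(0,1-Q^{j-1-r})$ and $\beta_j(x)=a_j^{1/2}\tau_j(r)(\phi_j^Y-\phi_{j-1}^Y)$. Then
$$M_0+2\sum_{j=1}^s(1-\theta_j)k_j=\frac{2Q}{Q-1}\sum_{j\ge1}\big(\beta_j(x),\beta_j(y)\big).$$
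Moreover $\|\beta_j(x)\|\le1$, and $\beta_j(x)=0$ for $j>r$.
\end{lemma}

\begin{proof}
The sequence $(\phi_j^Y)_{j\ge0}$ is a martingale for the filtration generated by the residues modulo $\pi^j$. Indeed, $\phi_1^Y$ has mean one. For $j\ge2$, a residue class modulo $\pi^{j-1}$ inside $Y+\pi^{j-1}L$ meets $Y+\pi^jL$ in the proportion $Q^{-1}=a_j/a_{j-1}$. Consequently
\begin{equation}\label{eq: inner product}
\big(\beta_j(x),\beta_j(y)\big)=\tau_j(r)\tau_j(r')\Big(k_j-\frac{a_j}{a_{j-1}}k_{j-1}\Big).
\end{equation}
Taking $y=x$ gives $\|\beta_j(x)\|\le1$. The vanishing for $j>r$ is clear from the definition of $\tau_j$.

If $s=0$, both sides of the identity are zero. Otherwise, sum \eqref{eq: inner product} over $j$ and multiply by $2Q/(Q-1)$. The coefficient of $k_0=1$ is
$$-\frac{2Q}{Q^2-1}(1-Q^{-r})(1-Q^{-r'})=M_0.$$
For $1\le j\le s$, the coefficient of $k_j$ is
$$\frac{2Q}{Q-1}\Big[(1-Q^{j-1-r})(1-Q^{j-1-r'})-\frac1Q(1-Q^{j-r})(1-Q^{j-r'})\Big]=2(1-\theta_j).$$
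No other $k_j$ occurs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: two factors}(2)]
We have $\sum_j|(\beta_j(x),\beta_j(y))|\le r$, which is integrable. Lemmas \ref{lem: second bound} and \ref{lem: squares} and independence give
\[\E M(x,y)\ge\frac{2Q}{Q-1}\sum_{j\ge1}\|\E\beta_j(x)\|^2\ge0.\qedhere\]
\end{proof}

We turn to the construction.

\begin{proof}[Proof of Theorem \ref{thm: free}]
Choose pairwise opposite flags $\xi_{\pm1},\ldots,\xi_{\pm d}\in X_J$. The group $\bar G$ is transitive on opposite pairs. So for $1\le a\le d$ there is $g_a\in K$ with $\xi_a=\bar g_aP_J^-$ and $\xi_{-a}=\bar g_aw_0P_J^-$. If we put $g_{-a}=g_aw_0$, these two equations hold for $a$ of either sign. Define $s_a=g_a\pi_\l g_a^{-1}$. Since $w_0\l=-\l$, we have $s_{-a}=s_a^{-1}$.

If $b\ne-a$, then $\xi_{-a}$ and $\xi_b$ are opposite. As $w_0$ conjugates $P_J^-$ to $P_J^+$, this says that
$$\bar g_a^{-1}\bar g_b\in P_J^+P_J^-=N_J^+M_JN_J^-.$$
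Fix any $1\le j\le n$, and let $p=[\pi_\l]_j$. The roots of $N_J^+$, $M_J$ and $N_J^-$ pair with $\l$ positively, trivially and negatively, respectively. Since $p$ projects onto the weights that minimize $\langle\l,\cdot\rangle$, it commutes with $M_J$, and $pn^+=p=n^-p$ for $n^\pm\in N_J^\pm$. So $p\,\bar g_a^{-1}\bar g_b\,p$ acts on the image of $p$ as an element of $M_J$. In particular it acts invertibly there.

For a reduced word $s_{a_1}\cdots s_{a_k}$, it follows that
$$[s_{a_1}]_j\cdots[s_{a_k}]_j=\bar g_{a_1}\,p\,(\bar g_{a_1}^{-1}\bar g_{a_2})\,p\cdots p\,\bar g_{a_k}^{-1}\ne0.$$
This holds for all $j$, so \eqref{eq: criterion} gives $\SN(s_{a_1}\cdots s_{a_k})=k\l$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: Omega}]
Let $O$ be the operator that averages a function on $X_J$ over the opposite flags. We first show that $-q^{-h/2}$ is an eigenvalue of $O$.

The Hecke algebra of $\bar G$, with basis $T_w$ and generators $T_1,\ldots,T_n$, is semisimple and acts faithfully on the functions on $\bar G/B^-$. So each of its irreducible representations occurs there. The functions on $X_J$ are those $v$ with $T_jv=qv$ for all $j\notin J$. On them $O=q^{-|\Pi^+|}T_{w_0}$, because $B^-w_0P_J^-=P_J^-w_0P_J^-$.

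Let $C(q)$ be the Cartan matrix $(\langle\alpha_j^\vee,\alpha_l\rangle)$ with its diagonal entries replaced by $q^{1/2}+q^{-1/2}$. The Cartan matrix has positive eigenvalues, so $C(q)$ is invertible for real $q\ge1$. The reflection representation \cite[\S9]{CIK} is given by
$$T_j\alpha_l=q\alpha_l-q^{1/2}C(q)_{jl}\,\alpha_j.$$
It is irreducible, since $C(q)$ is invertible and the Dynkin diagram is connected.

Let $\iota$ be the linear map $\alpha_l\mapsto\alpha_{l^*}$. Both $\iota$ and $T_{w_0}$ conjugate $T_j$ to $T_{j^*}$. Hence $T_{w_0}=z(q)\iota$ for a real scalar $z(q)$ that is continuous in $q\ge1$. From $\det T_j=-q^{n-1}$ we get $|z(q)|=q^{|\Pi^+|(n-1)/n}=q^{|\Pi^+|-h/2}$. Since $z(1)=-1$, the sign is negative.

As $C(q)$ is invertible, there is a unique $v$ with $(T_j-q)v=\alpha_j$ for $j\in J$ and $(T_j-q)v=0$ for $j\notin J$. By uniqueness $\iota v=v$. So $v$ gives a nonzero function on $X_J$ with $Ov=-q^{-h/2}v$.

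Consider the matrix of the orthogonal projection onto this eigenspace. By transitivity it has one value $a>0$ on the diagonal and one value $a'$ on opposite pairs. The eigenvalue equation gives $a'=-q^{-h/2}a$. Summing its entries over $\Omega_J$ pairwise opposite flags gives $\Omega_Ja+\Omega_J(\Omega_J-1)a'\ge0$. Thus $\Omega_J\le q^{h/2}+1$.

For $\SL_{2m}$ and $\Sp_{2m}$ we have $h=2m$. The $q^m+1$ lines of $\F_{q^m}^2$ are pairwise complementary $\F_q$-subspaces, and they are Lagrangian for $\operatorname{Tr}\circ\det$. For $G_2$ we have $h=6$, and the split Cayley hexagon has $q^3+1$ pairwise opposite lines \cite{Thas}. For $\SL_3$ we have $h=3$. If $q$ is a square, take the $q^{3/2}+1$ points of a Hermitian curve with their tangent lines, each of which meets the curve in a single point.
\end{proof}

\section{Proof of asymptotic results}\label{sec: asymptotic}

The passage from two factors to the limit is the following doubling argument.

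\begin{lemma}\label{lem: doubling}
Let $\Psi(g)=\langle\SN(g),\omega\rangle-b(\SN(g))$, where $\omega$ is a vector and $b$ is bounded. Suppose that \eqref{eq: two factors} holds for every symmetric law. Then every symmetric law $\mu$ satisfies $\langle D(\mu),\omega\rangle\ge\E\,b(\SN(A_1))$.
\end{lemma}

\begin{proof}
The elements $x=(A_1\cdots A_k)^{-1}$ and $y=A_{k+1}\cdots A_{2k}$ are i.i.d.\ with the symmetric law $\mu^{*k}$. So $\E\Psi(A_1\cdots A_{2k})\le2\,\E\Psi(A_1\cdots A_k)$. By induction, $2^{-l}\E\Psi(A_1\cdots A_{2^l})\le\E\Psi(A_1)$. Since $b$ is bounded, the left side tends to $\langle\gamma(\mu),\omega\rangle$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: general}]
Theorem \ref{thm: two factors}(1) and Lemma \ref{lem: doubling} give $\langle D(\mu),\omega_J\rangle\ge\frac\kappa4\PP(S(A_1)\ne\emptyset)$. As $\Omega_J\ge2$, we have $\kappa/4=1/(6\Omega_J+4)\ge1/(8\Omega_J)$. This proves (1).

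For (2), let $\mu$ be uniform on the elements $s_1^{\pm1},\ldots,s_d^{\pm1}$ of Theorem \ref{thm: free}. Then $\SN(A_1\cdots A_k)$ is $\l$ times the word length of the simple random walk on a free group of rank $d$. That walk has speed $1-1/d$, so $D(\mu)=\l/d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: Coxeter}]
Sum Theorem \ref{thm: general}(1) over the types. We have $\sum_J\omega_J=\rho$, and the events that appear cover $\{A_1\notin K\}$. Hence $D_{\min}\ge1/(8\Omega)$.

Now choose $J=\{i,i^*\}$ with $\Omega_J=\Omega$. The coweight $\l=\omega_i^\vee+\omega_{i^*}^\vee=\omega_i^\vee-w_0\omega_i^\vee$ lies in $R_+^\vee$ and meets the hypothesis of Theorem \ref{thm: general}(2). Since $\lfloor\Omega/2\rfloor\ge\Omega/3$, we get $D_{\min}\le6\langle\omega_i^\vee,\rho\rangle/\Omega$. The remaining claims follow from Proposition \ref{prop: Omega}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: exact}]
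For $\SL_{2m}$, inequality \eqref{eq: exact} follows from Theorem \ref{thm: two factors}(2) and Lemma \ref{lem: doubling}. The inclusion $\Sp_{2m}\subset\SL_{2m}$ turns the singular numbers $(\l_1,\ldots,\l_m)$ into $(\l_1,\ldots,\l_m,-\l_m,\ldots,-\l_1)$. It preserves the pairings with $\omega_m$ and $\alpha_m$, so the symplectic case follows.

A bi-invariant law on $\SL_2(F_m)$ is the law of $A=u\diag(\pi^l,\pi^{-l})u'$, where $u,u'$ are Haar distributed in $\SL_2(\oo_m)$, $l\ge0$ is a random integer, and the three are independent. This law is symmetric. The least valuation of an entry in the last row of $A$ is $-l+\min(2l,\val u_{22})$. So over $F_m$, the first coordinate of $\SN(A)-\Cor(A)$ is $\min(2l,\val u_{22})$.

The last row of $u$ is uniform on $\oo_m^2\setminus\pi\oo_m^2$, so $\PP(\val u_{22}\ge j)=a_j$. By Proposition \ref{prop: Shen}(1) over $F_m$, the first coordinate of the defect is $\E\sum_{j=1}^{2l}a_j=\frac12\E\,c(2l)$.

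An element with singular numbers $(l,-l)$ over $F_m$ has singular numbers $2l\omega_m^\vee$ in $G$. This coweight pairs to $ml$ with $\omega_m$ and to $2l$ with $\alpha_m$. Therefore $\langle D(\mu),\omega_m\rangle=\frac m2\E\,c(2l)$, which is equality in \eqref{eq: exact}.
\end{proof}

For the last theorem, define the bi-$K$-invariant function
$$\psi(g)=\int_K\langle\Cor(ug),\rho\rangle\,du.$$
For a signed measure $\sigma$, write $\sigma(\psi)=\int\psi\,d\sigma$, and let $\check\sigma$ be the image of $\sigma$ under inversion. Proposition \ref{prop: Shen} gives $0\le\psi\le\langle\SN,\rho\rangle$ and
\begin{equation}\label{eq: additive}
\langle\gamma(\mu^\natural),\rho\rangle=\mu(\psi),\qquad\int_K\psi(gug')\,du=\psi(g)+\psi(g').
\end{equation}

\begin{lemma}\label{lem: superadditive}
If $n\ge2$, there is a symmetric law $\mu_1$, with a locally constant and compactly supported density, such that $\mu_1^{*2}(\psi)>2\mu_1(\psi)$.
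\end{lemma}

\begin{proof}
The function $\psi$ is positive off $K$, so by \eqref{eq: additive} it is unbounded. Inverting a product does not change $\langle\SN,\rho\rangle$, so the first identity in \eqref{eq: additive} gives $\psi(g^{-1})=\psi(g)$. By Proposition \ref{prop: T}, some finitely supported real measure $\sigma_0$ of total mass zero has $(\check\sigma_0*\sigma_0)(\psi)>0$.

Put $\sigma=\sigma_0*e_K-e_K*\sigma_0*e_K$. It has a locally constant and compactly supported density, and
$$e_K*\sigma=0,\qquad\sigma*e_K=\sigma.$$
Since $\sigma_0$ has mass zero, \eqref{eq: additive} gives $(\check\sigma_0*e_K*\sigma_0)(\psi)=0$. Hence
$$(\check\sigma*\sigma)(\psi)=(\check\sigma_0*\sigma_0)(\psi)-(\check\sigma_0*e_K*\sigma_0)(\psi)>0.$$

Let $\mu_0$ be the normalized Haar measure on a compact, symmetric, bi-$K$-invariant set that contains the support of $\sigma$. For small $\eta>0$, the measure $\mu_1=\mu_0+\eta(\sigma+\check\sigma)$ is a symmetric law. It satisfies
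$$e_K*\mu_1=\mu_0+\eta\check\sigma,\qquad\mu_1*e_K=\mu_0+\eta\sigma,\qquad\mu_1^\natural=\mu_0.$$
We also have $\mu_0*\sigma=0=\check\sigma*\mu_0$. As $\psi$ is bi-invariant,
\[\mu_1^{*2}(\psi)=\mu_0^{*2}(\psi)+\eta^2(\check\sigma*\sigma)(\psi)>2\mu_0(\psi)=2\mu_1(\psi).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: dichotomy}]
Part (1) is the case $m=1$ of Theorem \ref{thm: exact}, in which $\mu^\natural$ gives equality.

For (2), take $\mu=(1-\varepsilon)e_K+\varepsilon\mu_1$ with $0<\varepsilon<1$. Sample each factor by first choosing one of the two components. Let $k_0<k_1<\cdots$ be the times at which $e_K$ is chosen. The products of the factors strictly between consecutive such times are i.i.d., with law
$$\mu_2=(1-\varepsilon)\sum_{j\ge0}\varepsilon^j\mu_1^{*j}.$$
They are separated by independent Haar elements of $K$. So $A_{k_0}\cdots A_{k_l}$ has law $(\mu_2^\natural)^{*l}$. We have $k_l/l\to1/(1-\varepsilon)$ almost surely, and the factors before time $k_0$ do not affect the growth rate. Thus \eqref{eq: additive} gives
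$$\langle\gamma(\mu),\rho\rangle=(1-\varepsilon)\mu_2(\psi)=(1-\varepsilon)^2\sum_{j\ge1}\varepsilon^j\mu_1^{*j}(\psi).$$
On the other hand, $\langle\gamma(\mu^\natural),\rho\rangle=\varepsilon\mu_1(\psi)$. Since $\mu_1^{*j}(\psi)=O(j)$,
$$\langle\gamma(\mu)-\gamma(\mu^\natural),\rho\rangle=\varepsilon^2\big(\mu_1^{*2}(\psi)-2\mu_1(\psi)\big)+O(\varepsilon^3).$$
By Lemma \ref{lem: superadditive}, this is positive for small $\varepsilon$.
\end{proof}

Two questions are not settled here.
\begin{enumerate}
\item Corollary \ref{cor: Coxeter} determines $D_{\min}$ only up to constants depending on $\Phi$. Outside the listed cases, it reduces the order in $q$ to that of $\Omega$, which we do not determine. For which root systems and which $q$ is $\Omega$ of order $q^{h/2}$?
\item Theorem \ref{thm: exact} concerns the sum of the top $m$ exponents. For singular numbers in $\Z_{\ge0}\cdot2\omega_m^\vee$, does the walk on $\SL_2(F_m)$ maximize every partial sum $\gamma_1+\cdots+\gamma_i$ among symmetric laws?
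\end{enumerate}

\end{document}
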